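\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}[section]
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\Large\bf Structure learning without choosing a kernel:\\ one convex M-regression matches every stationary kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In kernel methods, the structure of a target function is usually exploited by building it into the kernel, and the search for a suitable kernel is typically nonconvex. This paper shows that, for stationary kernels on a cube, the search is unnecessary up to logarithmic factors. We construct one convex M-regression, computable in polynomial time in any fixed dimension, that is told neither the structure nor the smoothness of the target. For every bounded target that is resolved by a polynomially fine grid, its risk is within a polylogarithmic factor of the actual risk of kernel ridge regression, with the stationary kernel and the ridge parameter (of order at least $\log n/n$) that are best for that target. In the same sense it matches the best linear smoother on every translation-invariant class, and it is nearly minimax over balls of all stationary reproducing kernel Hilbert spaces at once. The estimator applies to mean, quantile and robust regression and to logistic classification. With many covariates, it competes with all sums of low-dimensional stationary kernels and recovers the active variables, the interactions and the linear effects. The key fact is that a function whose translates lie near some $k$-dimensional space has only about $k$ significant coefficients in one fixed dictionary.
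\end{abstract}

\section{Introduction}

Nonparametric learning in several variables becomes accurate when the target function has structure: few relevant variables or directions, few interactions, linear effects, or periodic components. In a reproducing kernel Hilbert space (RKHS), each of these has its own kernel. Additive and interaction kernels are combined by convex penalties \citep{LZ06,KY10,RWY12}, length scales are adapted by hierarchical priors \citep{YT15}, and richer patterns are sought among spectral mixtures \citep{WA13} or sums and products of base kernels \citep{D13}. The convex methods need the component kernels to be listed in advance. The more flexible methods have no guarantee of reaching a good kernel in polynomial time.

\citet{HGF19} argued for a single procedure that serves all structures and many losses. They fit one unstructured kernel M-regression and read sparsity, interactions and linear effects off its derivatives. Their theory assumes that the target belongs to the RKHS of a kernel fixed beforehand, and such a fit can be far less accurate than one that uses the structure; see Section~\ref{sec:compare}. More recently, \citet{Z25,Z26} have used gradients of a kernel fit to learn coordinates or directions under special designs. These results leave a basic question open. Can one unstructured convex fit be as accurate as the best structured kernel, whatever that kernel is?

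For periodic functions under a uniform design the answer is classical. All stationary kernels on a torus share the Fourier basis, in which thresholding is nearly ideal \citep{DJ94}. On a cube there is no common eigenbasis, and even a linear function has slowly decaying Fourier coefficients. Moreover, nearby frequencies can combine, with exponentially large coefficients, into polynomials and boundary layers. The closest earlier work concerns signals on a regular grid that lie in or near an unknown shift-invariant space of dimension $k$. The adaptive filters of \citet{GN97}, \citet{JN09} and \citet{O16} have risk bounds that grow as a higher power of $k$, and \citet{O24} obtained nearly linear dependence on $k$ in one dimension. Also in one dimension, \citet{MM20} bound the sampling cost of tuning a parametric family of stationary kernels, without an efficient algorithm.

This paper answers the question affirmatively for stationary kernels on the cube, in every fixed dimension and with a random design. It makes four contributions.
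\begin{enumerate}
\item[(i)] It measures structure by how well the translates of the target are approximated by a $k$-dimensional space, and proves that one convex M-regression adapts to this quantity for a broad family of losses (Theorem~\ref{thm:main}).
\item[(ii)] It shows that this estimator matches, up to logarithms, the actual risk of the best stationary kernel ridge regression at each individual target (Theorem~\ref{thm:krr}).
\item[(iii)] It extends the comparison to all linear smoothers on translation-invariant classes, and to all estimators on stationary RKHS balls (Theorem~\ref{thm:linear}).
\item[(iv)] It allows many covariates, competing with all sums of unspecified stationary kernels on unspecified small groups of variables, and it solves the three structure learning tasks of \citet{HGF19} (Theorems~\ref{thm:sum} and~\ref{thm:structure}).
\end{enumerate}

Several ingredients are borrowed. Windowed Fourier systems on intervals that shrink towards the boundary come from \citet{CM91}, and \citet{I15} used them to study the band-limited kernel. Convolution powers of filters are central to the adaptive filtering literature above, and \citet{O24} also treats the endpoints dyadically. In one variable, links between low-rank Hankel operators and sparse expansions go back to Peller's theory \citep{P03}. Our $\ell_1$ analysis follows \citet{vdG08}. The step we believe to be new is Lemma~\ref{lem:key}, which works in any dimension and needs only approximate invariance.

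Section~\ref{sec:pre} describes the losses and the measure of structure. Section~\ref{sec:method} defines the estimator, and Section~\ref{sec:comp} treats its computation. The theorems are stated in Section~\ref{sec:theory} and discussed in Section~\ref{sec:dis}. All proofs are in the Supplementary Material at the end.

\section{Preambles and Methodology}\label{sec:pre}

\subsection{The family of loss functions}

Let $(\bx_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\bx,y)$, where $\bx\in[0,1]^p$ has law $\rho$. We write $\|\cdot\|_2$ and $\|\cdot\|_\rho$ for the $L^2$ norms under Lebesgue measure and under $\rho$. The target $f^*(\bx)$ minimizes the conditional expectation of a loss $L(y,\cdot)$ given $\bx$.

\medskip\noindent{\bf Assumption 1:} There are positive constants $c_1,c_2,c_3$ such that $L(y,\cdot)$ is convex and $c_1$-Lipschitz and, almost surely, for all $u\in\R$,
\[
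c_2\min\{|u-f^*(\bx)|^2,1\}\le \E\{L(y,u)-L(y,f^*(\bx))\mid \bx\}\le c_3|u-f^*(\bx)|^2 .
\]

Suppose that $|f^*|\le V$. Then Assumption 1 holds for the logistic loss. It holds for the check loss if the conditional density of $y$ is bounded above, and bounded below near the quantile. The Huber and $\epsilon$-insensitive losses need analogous conditions. The exponential loss, and the squared loss with a bounded response, qualify once they are continued by their tangent lines outside $[-V-1,V+1]$. The hinge loss is not covered.

\subsection{Structure learning via translates}

Let $\I_l$ integrate out $x_l$ over $[0,1]$. Every square-integrable $f$ is the orthogonal sum of its ANOVA components
\[
f_A=\prod_{l\in A}(1-\I_l)\prod_{l\notin A}\I_l\,f,\qquad A\subset\{1,\dots,p\},
\]
and we regard $f_A$ as a function on $[0,1]^A$. Fix an integer $d\le p$. We say that $f$ has \emph{order $d$} if $f_A=0$ whenever $|A|>d$. When $p=d$ this is no restriction.

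The structures considered by \citet{HGF19} are defined by the vanishing of derivatives, so they are preserved by translation. We use only this invariance. For $g\in L^2([0,1]^A)$ and $t\in[0,1/2]^A$, the \emph{patch} of $g$ at $t$ is the function $g(t+\cdot)$ on $[0,1/2]^A$. Define the \emph{patch width}
\begin{equation}\label{eq:width}
w_k(g)=\inf_{\dim E\le k}\ \sup_{t\in[0,1/2]^A}\dist\big(g(t+\cdot),E\big),
\end{equation}
where $E$ ranges over complex subspaces of $L^2([0,1/2]^A)$. This is the Kolmogorov width of the set of patches, and it involves no kernel or model. For $|A|\le d$ the definition gives
\begin{equation}\label{eq:rules}
w_{k+k'}(g+g')\le w_k(g)+w_{k'}(g'),\qquad w_0(g)\le\|g\|_2\le 2^{d/2}w_0(g).
\end{equation}

\begin{example}\label{ex:index}
Let $g(\bx)=\sum_j q_j(\bx)h_j(B_j\bx)$ be a finite sum, with polynomials $q_j$, matrices $B_j\in\R^{r\times d}$ and $s$-H\"older functions $h_j$. This includes sparse, additive, interaction, partially linear, varying-coefficient, multi-index and projection pursuit models. Approximating the translates of each $h_j$ by polynomials in $r$ variables gives $w_k(g)=O(k^{-s/r})$.
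\end{example}

\begin{example}\label{ex:kernel}
A stationary kernel has the form $K(\bx-\bx')$, with $K$ real, continuous and positive definite on $\R^A$. Let $\mathcal H_K$ be its RKHS on $\R^A$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of its integral operator on $L^2([0,1]^A)$. On the cube, each $h\in\mathcal H_K$ is within $\mu_{k+1}^{1/2}\|h\|_K$ of the span of the first $k$ eigenfunctions. Translation preserves $\|h\|_K$, so $w_k(h)^2\le\mu_{k+1}\|h\|_K^2$.
\end{example}

\begin{example}\label{ex:shift}
If $g$ belongs to a translation-invariant space of dimension $k$, then $w_k(g)=0$. An instance is a sum of $k$ damped or undamped complex exponentials, with no separation between their frequencies.
\end{example}

If a good space $E$ in \eqref{eq:width} were known, one could expect a risk of order $w_k^2+k/n$. Our aim is to attain this without searching for $E$.

\section{The Proposed Framework}\label{sec:proposed}\label{sec:method}

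Fix a constant $c_0$ and an integer $M=2^J$ with $8\le M\le n^{c_0}$. Put
\[
m=\lceil\log_2 n\rceil,\qquad \tau_n=\{\log(np)/n\}^{1/2}.
\]
Divide $[0,1]$ into $M$ equal bins, labelled $z=0,\dots,M-1$. A \emph{step function} is constant on each product of bins, and we identify it with a function of the labels. Partition the labels into the $2J$ blocks
\[
\{0\},\ \{1\},\ [2,4),\ [4,8),\ \dots,\ [M/4,M/2)\quad\text{and their mirror images.}
\]
For a block $I$ with $|I|\ge2$ labels, let $I^+$ be the concentric interval with $2|I|$ labels. For a singleton let $I^+=I$. Each $I^+$ lies in $[0,M)$ and has at most $M/2$ labels, and no label belongs to more than four of them.

Write $I^+=[z_0,z_0+T)$ and set $h=1+\lfloor |I|/(2m)\rfloor$. With $Z_1,\dots,Z_m$ independent and uniform on $\{0,\dots,h-1\}$, define the window
\begin{equation}\label{eq:window}
\omega_I(z)=\Pr\{0\le z-z_0-Z_1-\dots-Z_m<T-m(h-1)\}.
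\end{equation}
Since $m(h-1)\le|I|/2$, it equals one on $I$. It vanishes outside $I^+$. Note also that $T/h\le4m$. For $\xi\in(2\pi/T)\{0,\dots,T-1\}$, the functions $e_{I,\xi}(z)=(M/T)^{1/2}e^{\ii\xi z}$ form an orthonormal basis of the step functions on $I^+$. Put
\[
\psi_{I,\xi}=\omega_Ie_{I,\xi},\qquad \phi_{I,\xi}=1_Ie_{I,\xi}-\int_0^1 1_Ie_{I,\xi}.
\]

An index $j$ consists of a set $A_j$ of at most $d$ variables and a pair $(I_l,\xi_l)$ for each $l\in A_j$. Let $\psi_j$ and $\phi_j$ be the corresponding tensor products. The \emph{cell} of $j$ is $\prod_l I_l$, and its volume is $\prod_l(|I_l|/M)$. Empty products equal one. We call $j$ \emph{retained} if this volume is at least $\tau_n^2$. For a function $f$ and a complex vector $b$, define
\[
(Wf)_j=\langle f_{A_j},\psi_j\rangle,\qquad Ub=\mathrm{Re}\sum_j b_j\phi_j .
\]
Finally, fix $V\ge1$ and let $\mathcal B$ be the set of real step functions of order $d$ with $\sum_A\|f_A\|_\infty\le V$. The proposed estimator $\widehat f$ is given by
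\begin{equation}\label{eq:est}
(\widehat f,\widehat b)\in\argmin_{f\in\mathcal B,\ b}\ \frac1n\sum_{i=1}^nL\big(y_i,Ub(\bx_i)\big)+\|b-Wf\|^2+\gamma_n\|b\|_1,
\end{equation}
where $b$ vanishes outside the retained indices and $\|\cdot\|$ is the Euclidean norm. The middle term, a variant of the balanced penalty of \citet{CCS08}, compensates for the redundancy of the dictionary. Since $2|b_j|=\inf_{\eta_j>0}(|b_j|^2/\eta_j+\eta_j)$, the last term amounts to learning the weights of the kernel $\mathrm{Re}\sum_j\eta_j\phi_j(\bx)\overline{\phi_j(\bx')}$. This learned kernel is not itself stationary.

To read off the structure, let $\Delta_l(f)=\|(1-\I_l)f\|_2$ and, for $l\ne l'$, let $\Delta_{ll'}(f)=\|(1-\I_l)(1-\I_{l'})f\|_2$. Let $\Delta_{ll}(f)$ be the distance from $f$ to the functions that are affine in $x_l$ when the other variables are fixed. These quantities vanish exactly when the distributional derivatives $\partial_lf$, $\partial_l\partial_{l'}f$ and $\partial_l^2f$ do. Given a threshold $v_n$, we estimate the active variables, the interacting pairs and the nonlinear effects by
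\begin{gather*}
\widehat{\mathcal A}=\{l:\Delta_l(\widehat f)>v_n\},\qquad
\widehat{\mathcal I}=\{(l,l'):l<l',\ \Delta_{ll'}(\widehat f)>v_n\},\\
\widehat{\mathcal N}=\{l:\Delta_{ll}(\widehat f)>v_n\}.
\end{gather*}
The linear effects are estimated by $\widehat{\mathcal A}\setminus\widehat{\mathcal N}$. The true sets $\mathcal A^*,\mathcal I^*,\mathcal N^*$ are defined in the same way from $f^*$, with threshold zero.

\section{Computational Issues}\label{sec:comp}

\subsection{Computing algorithm}

Problem \eqref{eq:est} is jointly convex and has $O((Mp)^d)$ variables. The set $\mathcal B$ is described by linear constraints: each $f_A$ sums to zero along each of its coordinates, $|f_A(z)|\le a_A$ for all $z$, and $\sum_Aa_A\le V$. The loss is Lipschitz and the middle term is quadratic, so the minimizers lie in a ball of polynomial radius. Given evaluations of $L$ and its subgradients, the ellipsoid method therefore reaches an objective value within $1/n$ of the minimum in $(np)^{O(d)}$ operations. All results below hold for any such approximate minimizer.

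\subsection{Tuning procedure}

We take $\gamma_n=c\,\tau_n$, where $c$ is any fixed constant exceeding a threshold that depends only on $d,c_0,c_1$ and the constant $c_4$ below. This choice does not depend on the structure or smoothness of $f^*$. The grid size $M$ is not a smoothing parameter: increasing it within the allowed range changes only the constants in the risk bounds.

\section{Statistical Properties}\label{sec:theory}

Throughout, $n\ge10$ and $\log(np)\le n$. The letter $C$ denotes constants that depend only on $d,V,c,c_0,\dots,c_4$ and, where it appears, the noise level $\sigma$. In particular, they never depend on $n$, $p$, $f^*$ or a kernel.

\subsection{Estimation accuracy}

\noindent{\bf Assumption 2:} There is a constant $c_4\ge1$ such that $c_4^{-1}\|f\|_2\le\|f\|_\rho\le c_4\|f\|_2$ for every $f$ of order $d$.

\medskip\noindent{\bf Assumption 3:} The target $f^*$ has order $d$ and $\sum_A\|f^*_A\|_\infty\le V$. The step function $\bar f$ obtained by averaging $f^*$ over products of bins satisfies $\|f^*-\bar f\|_2^2\le1/n$.

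\medskip
When $p=d$, Assumption 2 says that the design density, which need not be known, is bounded above and below. For larger $p$ it also limits the dependence among the covariates. If $f^*$ involves at most $d$ variables, the first part of Assumption 3 follows from $\|f^*\|_\infty\le3^{-d}V$. The second part then holds for H\"older functions of any positive exponent, provided $M$ is a large enough power of $n$. Some condition of this kind is necessary: sinusoids of unrestricted frequency have $w_2=0$, but they cannot be estimated uniformly.

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--3 hold, and let
\[
\varepsilon_n^2=\tau_n^2+(\log n)^{2d}\sum_{1\le|A|\le d}\ \min_{k\ge0}\Big\{(\log n)^d\,w_k(f_A^*)^2+k\tau_n^2\Big\}.
\]
Then $\|\widehat f-f^*\|_2^2\le C\varepsilon_n^2$ with probability at least $1-1/(np)$, and $\E\|\widehat f-f^*\|_2^2\le C\varepsilon_n^2$.
\end{theorem}

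Theorem~\ref{thm:main} shows that the best space $E$ in \eqref{eq:width} need not be known. Take $p=d$. For all the models of Example~\ref{ex:index}, the same convex program attains the rate $n^{-2s/(2s+r)}$ up to logarithms. For Example~\ref{ex:shift} it attains $k(\log n)^{2d+1}/n$, so the nearly linear dependence on $k$ found by \citet{O24} on a line holds in every dimension, with the boundary included.

\subsection{Comparison with the best kernel}\label{sec:compare}

For the next two theorems, suppose that $f^*$ depends only on a set $A^*$ of $d$ variables and that
\begin{equation}\label{eq:model}
y=f^*(\bx)+\epsilon,
\end{equation}
where $\epsilon$ is independent of $\bx$ with mean zero and variance $\sigma^2\in(0,\infty)$. Assumption 1 holds, for example, with Gaussian errors and the Huber or absolute loss. The competitors are given $A^*$, whereas $\widehat f$ is not. Write
\[
\ell_n=(\log n)^{3d}\log(np),\qquad
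\widetilde f_{K,\lambda}=\argmin_{h\in\mathcal H_K}\ \frac1n\sum_{i=1}^n\{y_i-h(\bx_{i,A^*})\}^2+\lambda\|h\|_K^2 .
\]

\begin{theorem}[All stationary kernels]\label{thm:krr}
Under Assumptions 1--3 and \eqref{eq:model}, there is a constant $C_0=C_0(d,c_4)$ such that
\[
\E\|\widehat f-f^*\|_2^2\le C\ell_n\Big\{\inf_{K,\lambda}\E\|\widetilde f_{K,\lambda}-f^*\|_2^2+\frac1n\Big\},
\]
where the infimum is over all stationary kernels on $\R^{A^*}$ with $K(0)=1$ and all $\lambda\ge C_0\log n/n$.
\end{theorem}

The right-hand side contains the actual finite-sample risk at $f^*$. The kernel may be chosen with full knowledge of $f^*$, and $f^*$ need not belong to its RKHS. Thus, for the squared loss and in this range of $\lambda$, no choice of stationary kernel can make the fit of \citet{HGF19} on the active variables better than $\widehat f$ by more than logarithms.

The next result removes all restrictions on the kernel and on $\lambda$. A \emph{linear smoother} has the form $\widetilde f=\sum_iy_i\varphi_i$, where the functions $\varphi_i\in L^2([0,1]^{A^*})$ may depend on the design. Let $\mathcal R(\widetilde f,f)$ be the risk $\E\|\widetilde f-f\|_2^2$ when $f$ replaces $f^*$ in \eqref{eq:model}.

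\begin{theorem}[All linear smoothers]\label{thm:linear}
Suppose that Assumptions 1--3 and \eqref{eq:model} hold.
\begin{enumerate}
\item[(a)] For every square-integrable extension of $f^*$ to $[0,3/2]^{A^*}$ and every linear smoother $\widetilde f$,
\[
\E\|\widehat f-f^*\|_2^2\le C\ell_n\Big\{\sup_{t\in[0,1/2]^{A^*}}\mathcal R\big(\widetilde f,f^*(t+\cdot)\big)+\frac1n\Big\}.
\]
\item[(b)] If the errors are Gaussian, $K$ is stationary and $\|f^*\|_K\le B$, then
\[
\E\|\widehat f-f^*\|_2^2\le C\ell_n\Big\{\inf_{\widetilde f}\sup_{\|h\|_K\le B}\mathcal R(\widetilde f,h)+\frac1n\Big\},
\]
where the infimum is over all estimators.
\end{enumerate}
\end{theorem}

By part (a), $\widehat f$ attains the minimax linear risk, up to logarithms, on every translation-invariant class whose members satisfy Assumption 3. No convexity of the class is needed.

The comparison cannot be reversed. The $N^d$ functions $N^{-s}\cos(2\pi\xi^T\bx)$, $\xi\in\{1,\dots,N\}^d$, are orthogonal single-index functions with uniformly $s$-smooth links. Their average squared distance to a space of dimension at most $N^d/2$ is at least $N^{-2s}/4$, as in \citet{B93}. By Lemma~\ref{lem:linear} with $N\asymp n^{1/(2s+d)}$, every linear smoother has risk of order at least $n^{-2s/(2s+d)}$ at one of them. In contrast, $\widehat f$ attains $n^{-2s/(2s+1)}$ up to logarithms over all single-index functions of this smoothness.

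We now return to general losses and to targets involving many variables. Let $\mathcal D_K(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$ be the effective dimension of $K$.

\begin{theorem}[Sums of stationary kernels]\label{thm:sum}
Suppose that Assumptions 1--3 hold. For each $A$ with $1\le|A|\le d$, let $K_A$ be any stationary kernel on $\R^A$, possibly zero, and let $h^A\in\mathcal H_{K_A}$. Then, for every $\lambda>0$,
\[
\E\|\widehat f-f^*\|_2^2\le C(\log n)^{3d}\Big[\Big\|f^*-\sum_Ah^A\Big\|_2^2+\sum_A\big\{\lambda\|h^A\|_{K_A}^2+\mathcal D_{K_A}(\lambda)\tau_n^2\big\}+\tau_n^2\Big].
\]
\end{theorem}

Groups with $K_A=0$ contribute nothing, and rescaling $K_A$ gives each group its own ridge parameter. Unlike in \citet{KY10} and \citet{RWY12}, the component kernels are not supplied to the estimator. The price is the power of $\log n$, and the fact that $\log p$ multiplies the effective dimensions.

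\subsection{Sparse learning, interaction selection and model identification}

\noindent{\bf Assumption 4:} The threshold satisfies $v_n^2\ge C\varepsilon_n^2$, with $C$ as in Theorem~\ref{thm:main}. Every nonzero value among $\Delta_l(f^*)$ and $\Delta_{ll'}(f^*)$, $l\le l'$, exceeds $2v_n$.

\begin{theorem}\label{thm:structure}
Under Assumptions 1--4,
\[
\Pr\big(\widehat{\mathcal A}=\mathcal A^*,\ \widehat{\mathcal I}=\mathcal I^*,\ \widehat{\mathcal N}=\mathcal N^*\big)\ge1-1/(np).
\]
\end{theorem}

The proofs of Theorems~\ref{thm:krr}--\ref{thm:sum} bound $\varepsilon_n^2$ itself, so the signal strength that suffices here is governed by the best kernel for $f^*$. For a fixed H\"older target and $\log p\le n^{1-\delta}$ with $\delta>0$, Example~\ref{ex:index} shows that $\varepsilon_n$ decays as a power of $n$. Assumption 4 then holds for large $n$ with $v_n=1/\log n$.

\section{Discussion}\label{sec:dis}

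On a cube, the accuracy that can be gained by designing a stationary kernel is available, up to logarithms, from one unstructured convex program. The result is theoretical. The factor $(\log n)^{3d}$ and the program size $(Mp)^d$ are large unless $d$ is small, and we have run no numerical experiments. We do not know the smallest logarithmic factor attainable in polynomial time, or whether Theorem~\ref{thm:krr} holds for all $\lambda>0$. The construction also uses the fact that a polylogarithmic number of boxes resolves the boundary of a cube. Curved supports and arbitrary designs remain open.

\section*{Supplementary Material}

\subsection*{S.1\quad From approximate invariance to sparsity}

A space of dimension $k$ can be strongly correlated with only about $k$ frequencies. Filtering at any other frequency halves the norm of a function whose patches lie in that space. The patches of the filtered function lie in the same space, so this step can be repeated. The first lemma carries out this argument in the presence of approximation error. In it, $\|\cdot\|$ is the unnormalized Euclidean norm.

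\begin{lemma}\label{lem:key}
Let $\Lambda=\prod_l[0,T_l)$ and $H=\prod_l[0,h_l)$ be boxes of integers with $m\ge2$ and $m(h_l-1)<T_l$. Put $\kappa=|\Lambda|/|H|$ and $\Xi=\prod_l(2\pi/T_l)\{0,\dots,T_l-1\}$, and let $\omega$ be the product of the windows \eqref{eq:window} with $z_0=0$. Let $g:\Lambda\to\mathbb C$, and let $E\subset\mathbb C^H$ be a subspace of dimension at most $k$. Suppose that $g(t+\cdot)|_H$ is within distance $w$ of $E$ whenever $t+H\subset\Lambda$. Then there is a set $S\subset\Xi$ with $|S|\le4\kappa k$ such that
\[
\sum_{\xi\in\Xi\setminus S}\frac1{|\Lambda|}\Big|\sum_{z\in\Lambda}\omega(z)g(z)e^{-\ii\xi^Tz}\Big|^2\le8\kappa\big(4^{-m}\|g\|^2+\kappa w^2\big).
\]
\end{lemma}

\begin{proof}
Give $\mathbb C^H$ the normalized inner product $\langle u,v\rangle_H=|H|^{-1}\sum_{z\in H}u(z)\overline{v(z)}$. Let $\Pi$ be the orthogonal projection onto $E$, and let $\chi_\xi(z)=e^{\ii\xi^Tz}$, a unit vector. Parseval's identity on $\Lambda$ gives
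\begin{equation}\label{eq:parseval}
\sum_{\xi\in\Xi}|\langle u,\chi_\xi\rangle_H|^2=\kappa\|u\|_H^2 .
\end{equation}
Summing \eqref{eq:parseval} over an orthonormal basis of $E$ yields $\sum_\xi\|\Pi\chi_\xi\|_H^2\le\kappa k$. Hence $S=\{\xi:\|\Pi\chi_\xi\|_H>1/2\}$ has at most $4\kappa k$ elements.

Let $\Lambda_j=\prod_l[0,T_l-j(h_l-1))$. For a function $u$ on $\Lambda_j$, with scalar or Hilbert space values, define
\[
F_\xi u(t)=|H|^{-1}\sum_{z\in H}u(t+z)e^{-\ii\xi^Tz},\qquad t\in\Lambda_{j+1}.
\]
Each point belongs to at most $|H|$ translates of $H$, so $\sum_t\|u(t+\cdot)\|_H^2\le\|u\|^2$. By the Cauchy--Schwarz inequality and by \eqref{eq:parseval}, respectively,
\begin{equation}\label{eq:filter}
\|F_\xi u\|\le\|u\|,\qquad \sum_{\xi\in\Xi}\|F_\xi u\|^2\le\kappa\|u\|^2 .
\end{equation}

Define the residual $r(t)=(1-\Pi)\,g(t+\cdot)|_H$ for $t\in\Lambda_1$. It takes values in $(\mathbb C^H,\|\cdot\|_H)$, and $\|r\|^2\le|\Lambda|w^2/|H|=\kappa w^2$. Because $F_\xi^j$ is a linear combination of shifts,
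\[
(1-\Pi)\,(F_\xi^jg)(t+\cdot)|_H=(F_\xi^jr)(t),\qquad t\in\Lambda_{j+1}.
\]
Consequently,
\[
F_\xi^{j+1}g(t)=\big\langle (F_\xi^jg)(t+\cdot),\Pi\chi_\xi\big\rangle_H+\big\langle (F_\xi^jr)(t),\chi_\xi\big\rangle_H .
\]
For $\xi\notin S$ and $1\le j<m$, Minkowski's inequality and \eqref{eq:filter} give
\[
\|F_\xi^{j+1}g\|\le\tfrac12\|F_\xi^jg\|+\|F_\xi r\|.
\]
Thus $\|F_\xi^mg\|\le2^{1-m}\|F_\xi g\|+2\|F_\xi r\|$. Squaring, summing over $\xi\notin S$ and using \eqref{eq:filter} again, we obtain
\[
\sum_{\xi\notin S}\|F_\xi^mg\|^2\le8\kappa\big(4^{-m}\|g\|^2+\kappa w^2\big).
\]
Finally, \eqref{eq:window} gives $\sum_z\omega(z)g(z)e^{-\ii\xi^Tz}=\sum_{t\in\Lambda_m}e^{-\ii\xi^Tt}F_\xi^mg(t)$. The squared modulus of this sum is at most $|\Lambda|\,\|F_\xi^mg\|^2$.
\end{proof}

\begin{lemma}\label{lem:frame}
For every real step function $f$ of order $d$ and every $b$, we have $UWf=f$, $\|Wf\|\le2^d\|f\|_2$ and $\|Ub\|_2\le\|b\|$. Moreover, $\|\phi_j\|_2\le1$, and $\|\phi_j\|_\infty\le2^d/\tau_n$ if $j$ is retained.
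\end{lemma}

\begin{proof}
Fix $A$ and a cell $Q=\prod_lI_l$, and write $Q^+=\prod_lI_l^+$ and $\omega_Q=\prod_l\omega_{I_l}$. The entries of $Wf$ belonging to $Q$ are the coefficients of $\omega_Qf_A$ in an orthonormal basis on $Q^+$. The map $U$ resynthesizes this function, restricts it to $Q$, sums over $Q$, applies the projection $\prod_{l\in A}(1-\I_l)$, and sums over $A$. Since $\omega_Q=1$ on $Q$, the result is $f$. The cells are disjoint and different sets $A$ give orthogonal functions, so $U$ is a contraction. No point lies in more than $4^d$ of the boxes $Q^+$, which bounds $W$. The bounds on $\phi_j$ follow from its definition.
\end{proof}

\begin{lemma}\label{lem:sparse}
Under Assumption 3, $\bar f\in\mathcal B$. With $\bar b=W\bar f$, there is a set $S$ of retained indices such that
\[
\sum_{j\notin S}|\bar b_j|^2+\tau_n^2|S|\le C\varepsilon_n^2 .
\]
\end{lemma}

\begin{proof}
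Averaging over bins commutes with the ANOVA decomposition and does not increase supremum norms, so $\bar f\in\mathcal B$. Put the index with $A_j=\emptyset$ in $S$. Now fix a nonempty $A$, and let $k$ attain the minimum in the definition of $\varepsilon_n$. If $k=0$, select no index. By Lemma~\ref{lem:frame} and \eqref{eq:rules}, the squared coefficients belonging to $A$ then sum to at most $8^dw_0(f_A^*)^2$.

Suppose that $k\ge1$, and take $w>w_k(f_A^*)$. All patches of $f_A^*$ are within $w$ of a space of dimension at most $k$. Averaging over bins is a contraction that commutes with shifts by whole bins. Hence the patches of $\bar f_A$ at such shifts are within $w$ of a space $\bar E$ of step functions with $\dim\bar E\le k$.

Fix a cell $Q$ of volume at least $\tau_n^2$. In a coordinate with $I^+=[z_0,z_0+T)$, put $o=\max(0,z_0+T-h-M/2)$. Since $h\le T\le M/2$ and $z_0+T\le M$, we have $[o,o+h)\subset[0,M/2)$, and $0\le t-o\le M/2$ whenever $[t,t+h)\subset I^+$. Doing this in each coordinate, we see that for $t+H\subset Q^+$ the function $\bar f_A(t+\cdot)|_H$ is the restriction of the patch at $t-o$ to the fixed box $o+H$.

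We may therefore apply Lemma~\ref{lem:key} on $Q^+$, with the restriction of $\bar E$ to $o+H$ and with $\kappa\le(4m)^d$. Passing from Euclidean to Lebesgue norms multiplies both sides of its conclusion by $M^{-|A|}$. We obtain at most $4(4m)^dk$ indices in this cell, outside which the squared coefficients sum to at most
\[
8(4m)^d\{V^2n^{-2}+(4m)^dw^2\}.
\]
In a cell of volume less than $\tau_n^2$, all the squared coefficients sum to at most $2^dV^2\tau_n^2$.

There are at most $(2J)^d\le C(\log n)^d$ cells. The contribution of $A$ is therefore at most $C\{(\log n)^{3d}w^2+(\log n)^{2d}k\tau_n^2\}$. Only finitely many index sets exist, so we may let $w$ decrease to $w_k(f_A^*)$. Summing over $A$ completes the proof.
\end{proof}

\subsection*{S.2\quad Proof of Theorem~\ref{thm:main}}

Take $S$ from Lemma~\ref{lem:sparse}, and let $b^\circ$ equal $\bar b$ on $S$ and zero elsewhere. The pair $(\bar f,b^\circ)$ is feasible. For a feasible pair, put
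\[
\Gamma(f,b)=\E\{L(y,Ub(\bx))-L(y,f^*(\bx))\}+\|b-Wf\|^2 .
\]

\emph{Step 1: curvature.} Since $|f-\bar f|\le2V$, we have pointwise
\[
|f-\bar f|\le\min\{|Ub-f^*|,2V\}+|Ub-f|+|f^*-\bar f| .
\]
Here $Ub-f=U(b-Wf)$. Taking $\rho$-norms and using Assumptions 1--3 and Lemma~\ref{lem:frame} gives $\|f-\bar f\|_2^2\le C\{\Gamma(f,b)+1/n\}$. Also, $\|b-\bar b\|\le\|b-Wf\|+2^d\|f-\bar f\|_2$. Hence
\begin{equation}\label{eq:curv}
\|f-\bar f\|_2^2+\|b-\bar b\|^2\le C\{\Gamma(f,b)+1/n\}.
\end{equation}
The upper bound in Assumption 1 gives $\Gamma(\bar f,b^\circ)\le C(\|b^\circ-\bar b\|^2+1/n)\le C\varepsilon_n^2$.

\emph{Step 2: the empirical process.} Let $P_n$ and $P$ denote sample and population means. For a fixed $\varrho>0$, let
\[
Z=\sup\big|(P_n-P)\{L(y,Ub(\bx))-L(y,Ub^\circ(\bx))\}\big|,
\]
where the supremum is over feasible $b$ with $\|b-b^\circ\|_1\le\varrho$. Let $\varsigma_i$ be independent random signs. We use symmetrization and the contraction inequality \citep[Theorem 4.12]{LT91}. The latter states that, inside the expectation of a convex increasing function of the supremum of $|\sum_i\varsigma_i\Phi_i(u_i)|$, functions $\Phi_i$ that are $c_1$-Lipschitz and vanish at zero may be replaced by $u\mapsto2c_1u$. This gives
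\[
\E\exp\Big(\frac{n\tau_nZ}{8c_1\varrho}\Big)\le\E\exp\Big(\tau_n\max_\phi\Big|\sum_{i=1}^n\varsigma_i\phi(\bx_i)\Big|\Big),
\]
where $\phi$ runs over the real and imaginary parts of the retained $\phi_j$. There are at most $2(1+2Mp)^d$ such functions. Each satisfies $|\tau_n\phi|\le2^d$ and $\|\phi\|_\rho\le c_4$, so $\E\cosh(\tau_n\phi(\bx))\le1+C\tau_n^2$. The right-hand side is thus at most $(np)^{C}$. By Markov's inequality, $Z\le C_1\tau_n\varrho$ with probability at least $1-1/(np)$, where $C_1$ depends only on $d,c_0,c_1,c_4$. We require $c\ge4C_1$, so that $Z\le\gamma_n\varrho/4$ on this event.

\emph{Step 3: localization.} Let $\mathcal G$ be the convex set of feasible pairs whose objective in \eqref{eq:est} exceeds that of $(\bar f,b^\circ)$ by at most $1/n$. It contains $(\bar f,b^\circ)$ and $(\widehat f,\widehat b)$. On the event of Step 2, any $(f,b)\in\mathcal G$ with $\|b-b^\circ\|_1\le\varrho$ satisfies
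\[
\Gamma(f,b)+\gamma_n\|b-b^\circ\|_1\le\Gamma(\bar f,b^\circ)+\frac1n+2\gamma_n|S|^{1/2}\|b-\bar b\|+\frac{\gamma_n\varrho}4 .
\]
Here we used $\|b-b^\circ\|_1\le\|b\|_1-\|b^\circ\|_1+2\sum_{j\in S}|b_j-\bar b_j|$. By \eqref{eq:curv}, the third term on the right is at most $\{\Gamma(f,b)+1/n\}/2+C\gamma_n^2|S|$. Hence
\[
\tfrac12\Gamma(f,b)+\gamma_n\|b-b^\circ\|_1\le C_2\varepsilon_n^2+\gamma_n\varrho/4,
\]
with $C_2$ independent of $\varrho$. Choose $\varrho=4C_2\varepsilon_n^2/\gamma_n$. The right-hand side becomes $\gamma_n\varrho/2$, so no point of $\mathcal G$ has $\|b-b^\circ\|_1=\varrho$. By convexity, every point of $\mathcal G$ has $\|b-b^\circ\|_1<\varrho$. Therefore $\Gamma(\widehat f,\widehat b)\le4C_2\varepsilon_n^2$, and \eqref{eq:curv} gives the first claim. The second follows because $\|\widehat f-f^*\|_2\le2V$ always. \qed

\subsection*{S.3\quad Proof of Theorem~\ref{thm:krr}}

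In this section and the next we identify $[0,1]^{A^*}$ with $[0,1]^d$. By Assumption 2, applied to indicator functions, $\bx_{A^*}$ has a density between $c_4^{-2}$ and $c_4^2$. We denote it by $\rho$.

\begin{lemma}\label{lem:one}
If $f^*$ depends only on $A^*$, then for every $k\ge0$,
\[
\varepsilon_n^2\le C\{\tau_n^2+(\log n)^{3d}w_k(f^*)^2+(\log n)^{2d}k\tau_n^2\}.
\]
\end{lemma}

\begin{proof}
Let $\I_l'$ average over $x_l\in[0,1/2]$. It is an orthogonal projection on $L^2([0,1/2]^d)$. A patch of $\I_lg$ is the image under $\I_l'$ of the mean of two patches of $g$, those with $t_l=0$ and $t_l=1/2$. Hence $w_k(\I_lg)\le w_k(g)$. Each $f_A^*$ is a signed sum of at most $2^d$ iterated averages of $f^*$. Dropping the variables outside $A$ multiplies distances on the half-cube by at most $2^{d/2}$. By \eqref{eq:rules}, $w_{2^dk}(f_A^*)\le4^dw_k(f^*)$. At most $2^d$ components are nonzero, and the claim follows.
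\end{proof}

Fix $K$ and $\lambda$. Write $K_\bx=K(\cdot-\bx)$, and let $\Sigma=P(K_\bx\otimes K_\bx)$ and $\widehat\Sigma=P_n(K_\bx\otimes K_\bx)$. Then $\tr\Sigma=1$ and $\langle h,\Sigma h\rangle_K=\|h\|_\rho^2$. Let $g=(\Sigma+\lambda)^{-1}P(f^*K_\bx)$ be the population ridge solution and put $r=f^*-g$. Then
\begin{equation}\label{eq:normal}
\lambda g=P(rK_\bx),\qquad \|r\|_\rho\le\|f^*\|_\rho\le V.
\end{equation}
By Bochner's theorem, $K(\bx)=\int e^{\ii\theta^T\bx}d\nu(\theta)$ for a probability measure $\nu$. The complexification of $\mathcal H_K$ consists of the functions $\int e^{\ii\theta^T\bx}a(\theta)d\nu(\theta)$, with norm $\|a\|_{L^2(\nu)}$. Partition $\R^d$ into unit cubes $D$ with integer corners. Call $D$ \emph{heavy} if $\nu(D)>\lambda$, and let $N$ be the number of heavy cubes.

\emph{Step 1: a bound on the patch width.} Let $v=r\rho$, and let $\widehat v$ be its Fourier transform. By \eqref{eq:normal},
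\[
g(\bx)=\lambda^{-1}\int e^{\ii\theta^T\bx}\,\widehat v(\theta)\,d\nu(\theta).
\]
Write $g=g_1+g_2$, where $g_1$ is the integral over the heavy cubes. For $u\in L^2([0,1]^d)$, the Plancherel--P\'olya inequality gives $\sum_D\sup_D|\widehat u|^2\le C\|u\|_2^2$; it follows from the Sobolev embedding on each $D$ and Plancherel's identity. Therefore
\[
|\langle g_2,u\rangle|\le\sum_D\sup_D|\widehat v|\,\sup_D|\widehat u|\le C\|v\|_2\|u\|_2,
\]
and so $\|g_2\|_2\le C\|r\|_\rho$.

On a heavy cube with corner $\theta_D$, replace $e^{\ii(\theta-\theta_D)^T\bx}$ by its Taylor polynomial of degree less than $q$. The error on $[0,1]^d$ is at most $d^q/q!$, which is below $n^{-2}$ for some $q\le C\log n$. We have $|\widehat v|\le V$, and $\lambda^{-1}\le n$ if $C_0\ge1$. Thus $g_1$ is uniformly within $V/n$ of the span of the functions $\bx^\alpha e^{\ii\theta_D^T\bx}$ with $D$ heavy and $|\alpha|<q$. This span is translation invariant. By \eqref{eq:rules},
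\begin{equation}\label{eq:krrwidth}
w_k(f^*)\le C(\|r\|_\rho+1/n)\quad\text{for some }k\le CN(\log n)^d .
\end{equation}

\emph{Step 2: heavy cubes force large eigenvalues.} Let $\bx_0$ be the centre of $[0,1]^d$. Let $\chi$ be a smooth even probability density supported in $[-1/(2d),1/(2d)]^d$. Then $\widehat\chi$ is real, decays rapidly, and is at least $1/2$ on $[-1,1]^d$. Choose an integer $G=G(d)$ such that
\[
\sum_{z\in\mathbb Z^d\setminus\{0\}}\ \sup_{\|\theta-Gz\|_\infty\le1}|\widehat\chi(\theta)|\le1/4 .
\]
Some residue class modulo $G$ contains the corners of $N'\ge N/G^d$ heavy cubes. For these cubes put
\[
h_D(\bx)=\nu(D)^{-1}\int_De^{\ii\theta^T(\bx-\bx_0)}d\nu(\theta).
\]
These functions are orthogonal in $\mathcal H_K$, and $\|h_D\|_K^2=1/\nu(D)<1/\lambda$. Their Gram matrix under the weight $\chi(\bx-\bx_0)$ has entries that are averages of $\widehat\chi(\theta-\theta')$. Its diagonal entries are at least $1/2$ and its off-diagonal absolute row sums are at most $1/4$, so its eigenvalues are at least $1/4$. Since $\rho\ge c_4^{-2}$, every $h$ in their span satisfies $\|h\|_\rho^2\ge a_0\lambda\|h\|_K^2$, with $a_0=a_0(d,c_4)\in(0,1]$. Hence $\Sigma$ has at least $N'$ eigenvalues that are at least $a_0\lambda$.

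\emph{Step 3: a lower bound on the ridge risk.} We use the following inequality of \citet{HKZ12}. If $X_i$ are independent, identically distributed, centred symmetric matrices with $\|X_i\|\le\beta$, $\|\E X_i^2\|\le\beta$ and $\tr\E X_i^2\le\beta\beta'$, then for $t>0$,
\[
\Pr\Big\{\Big\|\frac1n\sum_iX_i\Big\|>\sqrt{2\beta t/n}+\frac{\beta t}{3n}\Big\}\le\frac{2\beta't}{e^t-t-1}.
\]
The bound does not involve the dimension, so it extends to Hilbert--Schmidt operators by truncation. Apply it to $X_i=(\Sigma+\lambda)^{-1/2}(K_{\bx_i}\otimes K_{\bx_i}-\Sigma)(\Sigma+\lambda)^{-1/2}$, with $\beta=1/\lambda$, $\beta'=n$ and $t=3\log n$. Put $\eta=a_0/8$. If $C_0$ is large enough, then with probability at least $3/4$,
\begin{equation}\label{eq:sandwich}
-\eta(\Sigma+\lambda)\preceq\widehat\Sigma-\Sigma\preceq\eta(\Sigma+\lambda).
\end{equation}
Next, $\zeta=(\Sigma+\lambda)^{-1/2}(P_n-P)(rK_\bx)$ satisfies $\E\|\zeta\|_K^2\le\|r\|_\rho^2/(n\lambda)$. If $C_0\ge64$, then $\|\zeta\|_K\le\|r\|_\rho/4$ with probability at least $3/4$. Fix a design on which both events hold.

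The conditional mean $\widetilde g$ of $\widetilde f_{K,\lambda}$ satisfies $\widetilde g-g=(\widehat\Sigma+\lambda)^{-1}(\Sigma+\lambda)^{1/2}\zeta$, by \eqref{eq:normal}. By \eqref{eq:sandwich}, $\|\widetilde g-g\|_\rho\le2\|\zeta\|_K$. Therefore $\|\widetilde g-f^*\|_\rho\ge\|r\|_\rho/2$.

Let $(\widehat\mu_j,u_j)$ be the eigenpairs of $\widehat\Sigma$ in decreasing order. The conditional variance of $\widetilde f_{K,\lambda}$ in $L^2(\rho)$ is
\[
\frac{\sigma^2}n\sum_j\frac{\widehat\mu_j\,\langle u_j,\Sigma u_j\rangle_K}{(\widehat\mu_j+\lambda)^2}.
\]
For $j\le N'$, Step 2 and \eqref{eq:sandwich} give $\widehat\mu_j\ge a_0\lambda/2$ and
\[
\langle u_j,\Sigma u_j\rangle_K\ge(\widehat\mu_j-\eta\lambda)/(1+\eta)\ge\widehat\mu_j/2 .
\]
Each of these $N'$ summands is thus at least $a_0^2/18$. The two events hold together with probability at least $1/2$, so
\[
\|r\|_\rho^2+N/n\le C\,\E\|\widetilde f_{K,\lambda}-f^*\|_2^2 .
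\]
Combining this with \eqref{eq:krrwidth}, Lemma~\ref{lem:one} and Theorem~\ref{thm:main} proves the theorem. \qed

\subsection*{S.4\quad Proof of Theorem~\ref{thm:linear}}

The next lemma is a random-design form of the comparison between linear and projection estimators in \citet{DLM90}.

\begin{lemma}\label{lem:linear}
Suppose that a linear smoother satisfies $\mathcal R(\widetilde f,f)\le R$ for all $f$ in a nonempty set $\mathcal F\subset L^2([0,1]^d)$. Then some subspace of dimension at most $4c_4^2nR/\sigma^2$ is within $2R^{1/2}$ of every $f\in\mathcal F$.
\end{lemma}

\begin{proof}
We have
\[
\mathcal R(\widetilde f,f)=\E\Big\|\sum_if(\bx_i)\varphi_i-f\Big\|_2^2+\sigma^2\sum_i\E\|\varphi_i\|_2^2 .
\]
Define $\mathsf Sf=\E\sum_if(\bx_i)\varphi_i$. By Jensen's inequality, $\|f-\mathsf Sf\|_2^2\le R$ on $\mathcal F$. The operator $\mathsf S$ has integral kernel $\rho(z)\sum_i\E\{\varphi_i(\cdot)\mid\bx_{i,A^*}=z\}$. Its squared Hilbert--Schmidt norm is therefore at most $c_4^2n\sum_i\E\|\varphi_i\|_2^2\le c_4^2nR/\sigma^2$.

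Splitting the singular values at $1/2$ gives $\mathsf S=\mathsf S_1+\mathsf S_2$, where $\mathsf S_1$ has rank at most $4c_4^2nR/\sigma^2$ and $\|\mathsf S_2\|\le1/2$. The identity
\[
f-(1-\mathsf S_2)^{-1}\mathsf S_1f=(1-\mathsf S_2)^{-1}(f-\mathsf Sf)
\]
shows that the range of $(1-\mathsf S_2)^{-1}\mathsf S_1$ is the required subspace.
\end{proof}

For (a), apply Lemma~\ref{lem:linear} to the translates of $f^*$, with $R$ the supremum in the statement, and restrict the subspace to $[0,1/2]^d$. This gives $w_k(f^*)^2\le4R$ for some $k\le CnR$. Lemma~\ref{lem:one} and Theorem~\ref{thm:main} finish the proof.

For (b), let $R$ be the minimax risk. For each $j\ge1$ with $\mu_j>0$, the RKHS ball contains the $L^2$ ball of radius $B\mu_j^{1/2}$ in the span of the first $j$ eigenfunctions. The Kullback--Leibler divergence between the samples generated by $h$ and $h'$ is at most $c_4^2n\|h-h'\|_2^2/(2\sigma^2)$. Apply Assouad's lemma \citep[Theorem 2.12]{T09} to the hypercube of functions whose $j$ coefficients are $\pm\delta$, where $\delta^2=\min\{B^2\mu_j/j,\ \sigma^2/(2c_4^2n)\}$. Neighbouring vertices have divergence at most one, so $R$ is at least a constant multiple of $j\delta^2$. Thus
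\[
\min(B^2\mu_j,\ j/n)\le CR\qquad\text{for all }j\ge1 .
\]
Let $k$ be the largest $j$ with $B^2\mu_j\ge j/n$, or zero if there is none. Taking $j=k$ and $j=k+1$ gives $k/n+B^2\mu_{k+1}\le CR$. Now use Example~\ref{ex:kernel}, Lemma~\ref{lem:one} and Theorem~\ref{thm:main}. \qed

\subsection*{S.5\quad Proof of Theorem~\ref{thm:sum}}

Put $g=\sum_Ah^A$ and fix a nonempty set $B$ with $|B|\le d$. Only the sets $A\supset B$ contribute to $g_B$. For $B'\subset B$, define $\mathsf J_{B'}:\bigoplus_{A\supset B}\mathcal H_{K_A}\to L^2([0,1]^B)$ by
\[
\mathsf J_{B'}(u^A)_A=\sum_{A\supset B}\ \prod_{l\in A\setminus B'}\I_l\,u^A .
\]
Then $g_B=\sum_{B'\subset B}(-1)^{|B\setminus B'|}\mathsf J_{B'}(h^A)_A$.

We have $\mathsf J_{B'}\mathsf J_{B'}^*=\sum_{A\supset B}\mathsf M_A\mathsf T_A\mathsf M_A^*$, where $\mathsf T_A$ is the integral operator of $K_A$ and $\mathsf M_A$ is a contraction. Split each $\mathsf T_A$ into the part with eigenvalues above $\lambda$, of rank $r_A$, and the remainder, of trace $t_A$. Then $r_A+t_A/\lambda\le2\mathcal D_{K_A}(\lambda)$. A positive operator of trace $\sum t_A$ has at most $\sum t_A/\lambda$ eigenvalues above $\lambda$, and adding an operator of rank at most $\sum r_A$ increases this number by at most $\sum r_A$. So $\mathsf J_{B'}$ has at most $2\sum_{A\supset B}\mathcal D_{K_A}(\lambda)$ singular values above $\lambda^{1/2}$.

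A patch of $\mathsf J_{B'}(h^A)_A$ is obtained by translating every $h^A$ in the coordinates $B'$, applying $\mathsf J_{B'}$, and restricting to the half-cube. Translation preserves the RKHS norms. Hence every patch is within $(\lambda\sum_{A\supset B}\|h^A\|_{K_A}^2)^{1/2}$ of the restricted span of the leading singular functions. Summing over $B'$ with \eqref{eq:rules} gives
\[
w_k(g_B)^2\le4^d\lambda\sum_{A\supset B}\|h^A\|_{K_A}^2\quad\text{for some }k\le2^{d+1}\sum_{A\supset B}\mathcal D_{K_A}(\lambda).
\]
Also, $w_k(f_B^*)^2\le2\|f_B^*-g_B\|_2^2+2w_k(g_B)^2$. Sum over $B$, using the orthogonality of the ANOVA components and the fact that each $A$ has at most $2^d$ subsets. Theorem~\ref{thm:main} then gives the result. \qed

\subsection*{S.6\quad Proof of Theorem~\ref{thm:structure}}

Each functional $\Delta$ is the norm of an orthogonal projection. On the event of Theorem~\ref{thm:main}, all of them therefore satisfy $|\Delta(\widehat f)-\Delta(f^*)|\le\|\widehat f-f^*\|_2\le v_n$. By Assumption 4, $\Delta(\widehat f)>v_n$ holds exactly when $\Delta(f^*)\ne0$. \qed

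\end{document}
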